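# A Short Proof that REC ∉ QEX[+,<]

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Gasarch, Pleszkoch, and Solovay showed that no machine asking first-order queries in $[+,<]$ can infer every recursive set. We give a short proof that assumes nothing from automata theory and does not even assume that Presburger arithmetic is decidable. A least-witness argument confines the quantifiers of a query to the set being learned. For sets of factorials, one inequality then shows that finitely many elements determine the answer, so the usual diagonalization against passive learners applies. The proof also yields their decidability theorem for $k$-good sets and their theorem on bounded mind changes.

## 1) Introduction

A Query Inference Machine (QIM), as defined by Gasarch and Smith [6], is a Turing machine that asks questions about an unknown recursive function, receives correct answers, and from time to time outputs a guess. A guess is either a program or the null guess $\perp$. The machine *infers* the function if its guesses converge to one program that computes it. In the language $[+,<]$, a query is a first-order sentence about $\mathbb N$ that may use $=$, $+$, $<$, numerals, and a symbol $\mathcal F$ for the unknown function. Sets are identified with their characteristic functions.

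A class belongs to $\mathrm{QEX}[+,<]$ if a single QIM using this language infers all its members. It belongs to $\mathrm{QEX}_a[+,<]$ if this can be done with at most $a$ mind changes on each member, where the first non-null guess does not count as a change. We write $REC$ and $RECSET$ for the recursive functions and sets, and $PRIMREC$ and $PRIMRECSET$ for the primitive recursive ones.

The main theorem of Gasarch, Pleszkoch, and Solovay [5, Theorem 12] is that $RECSET\notin\mathrm{QEX}[+,<]$, and hence $REC\notin\mathrm{QEX}[+,<]$. Their proof rests on a ten-step quantifier elimination for certain sparse sets, called $k$-good, which calls Presburger's procedure as a subroutine. A stage construction then answers queries, runs the guessed programs, and builds a second set in case one of those programs diverges. Gasarch and Hird [4] found an easier proof, which also covers a predicate for the powers of a fixed base. They reduce the problem to the second-order language of successor and order, and so rely on the theory of $\omega$-automata that begins with Büchi's theorem [2].

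The proof below needs neither the ten-step elimination nor automata. The saving comes from leaving the quantifiers over the unknown set in place. All other quantifiers can then be removed in one step each, with no hypothesis on the set. Sparseness is used only at the end, when every variable ranges over the set and the largest summand decides each inequality. We obtain the following.

- (Section 2) On a sufficiently sparse and divisible set, the answer to a query can be computed from finitely many elements. This includes the main decidability result of [5].
- (Section 3) $RECSET\notin\mathrm{QEX}[+,<]$.
- (Section 4) For every $a$, $PRIMRECSET\notin\mathrm{QEX}_a[+,<]$.

We do not need or reprove the quantifier-free normal form of [5, Theorem 2]. The results of [5, Section 5] are independent of the main theorem and are not treated here.

The ingredients have earlier sources. Lemma 1 is Cooper's method for Presburger arithmetic [3], applied to formulae that still contain quantifiers over a set. Goodrick [8] makes a similar use of it for parametric Presburger arithmetic. For finite sets, the plan of first restricting quantifiers to the set and then reducing to its order is the collapse method of Benedikt and Libkin [1]; see also Krebs and Sreejith [9]. The $k$-good sets and the estimate by the largest summand come from [5], and Semenov [10] had earlier studied addition with sparse predicates such as the factorials. Passing from query inference to passive inference is also the theme of Stephan [11], who shows that an oracle which lets such a QIM infer $REC$ lets a passive machine do so. The final diagonalization is the standard one going back to Gold [7]. What this paper adds is the combination of these ideas into a short, complete proof. None of the cited results is assumed.

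## 2) Decidability Results

Convention: Only sets will be learned, so we replace $\mathcal F$ by a membership predicate $\mathcal A$. Working from the innermost occurrences of $\mathcal F$ outward, rewrite each atomic formula $\alpha(\mathcal F(t))$ as
$$(\mathcal A(t)\wedge\alpha(1))\vee(\neg\mathcal A(t)\wedge\alpha(0)).$$
We also let variables range over $\mathbf Z$, after restricting each original quantifier to $x\ge0$. Every query thus becomes a sentence of the language $L$ with symbols $0,1,+,-,<,\mathcal A$. For $S\subseteq\mathbb N$, let $\mathbf Z_S$ denote the integers with $\mathcal A$ interpreted as $S$.

It is convenient to trade $\mathcal A$ for a second kind of variable.

Definition: *Integer variables* range over $\mathbf Z$, and *$S$-variables* range over $S$. A *term* is an integer linear combination of $1$ and variables of either kind. An *atom* is either $t\ge0$ or $d\mid t$, where $t$ is a term and the *modulus* $d$ is a positive integer constant. *Formulae* are built from atoms using $\wedge$, $\vee$, $\neg$, and existential quantifiers of either kind.

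Every $L$-formula can be written in this way. Equations and strict inequalities are expressed using $\ge$, the quantifier $\forall$ becomes $\neg\exists\neg$, and $\mathcal A(t)$ becomes $\exists z\,(t=z)$ for a new $S$-variable $z$.

An example shows the idea of the first lemma. If some natural number is missing from $S$, then the least such number is either $0$ or $z+1$ for some $z\in S$. So a search through all numbers can be replaced by a search through $S$.

LEMMA 1. From any formula one can compute a formula that has no integer quantifiers, has no new free variables, and is equivalent to the given one for every $S\subseteq\mathbb N$. If the given formula has no $S$-variables, neither does the result.

Proof:

Working from the inside out, it suffices to treat $\exists x\,\psi(x)$, where $x$ is an integer variable and all quantifiers in $\psi$ are over $S$. We make three preparations.

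1) Replace $\psi(x)$ by $x\ge0\wedge(\psi(x)\vee\psi(-x))$.
2) Let $a$ be a positive common multiple of the nonzero coefficients of $x$. Multiply each atom containing $x$ by a positive integer so that this coefficient becomes $\pm a$. (In $d\mid t$, multiply both $d$ and $t$.) Then write $x$ in place of $ax$, and conjoin $a\mid x$.
3) Write each inequality containing $x$ as $x\ge t$ or $\neg(x\ge t)$, where the term $t$ does not contain $x$.

These steps preserve the meaning of $\exists x\,\psi(x)$, and $\psi(x)$ is now false for all negative $x$.

Let $T$ be the finite set of terms $t$ from step 3, and let $m$ be a positive common multiple of the moduli now in $\psi$. For $t\in T$, obtain $t'$ by replacing all the $S$-variables of $t$ with fresh $S$-variables $\vec w$. We claim that
$$\exists x\,\psi(x)\iff\bigvee_{t\in T}\ \bigvee_{0\le j<m}\exists\vec w\ \psi(t'+j).\qquad(\star)$$
The right side has the required form, and it plainly implies the left side.

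For the converse, fix $S$ and values of the free variables that make the left side true. Let $u$ be the least integer satisfying $\psi$, so that $\psi(u-m)$ is false. Some atom of $\psi$, for some values in $S$ of its $S$-variables, must have different truth values at $x=u$ and $x=u-m$. Otherwise, since only $S$-variables are quantified in $\psi$, induction on subformulae would give $\psi(u)\Leftrightarrow\psi(u-m)$.

This atom is not a divisibility atom, because every modulus divides $m$. So it is $x\ge t$ for some $t\in T$, and at the chosen values $u-m<t\le u$. Giving those values to $\vec w$ and taking $j=u-t$ makes the right side of $(\star)$ true. $\boxtimes$

Note: Lemma 1 turns an $L$-sentence without $\mathcal A$ into a sentence with no variables, which can be evaluated. In particular, the first-order theory of $(\mathbb N,<)$ with numerals is decidable.

Definition: Let $S=\{s_0<s_1<\cdots\}$ be an infinite set of positive integers, and put $s_{-1}=1$. For $k\ge1$ and $r\ge0$, say that $S$ is *$k$-good from $r$ on* if
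$$k!\mid s_i\quad\text{and}\quad s_i>k\,s_{i-1}\qquad\text{for all } i\ge r.$$
The case $r=0$ gives exactly the *$k$-good* sets of [5].

THEOREM 2. From an $L$-sentence $q$ one can compute a number $k=k(q)\ge1$ with the following property. Whenever $S$ is $k$-good from $r$ on, the truth value of $q$ in $\mathbf Z_S$ can be computed, uniformly, from $q$ and the list $s_0,\dots,s_{r-1}$.

Proof:

By Lemma 1, we may assume that all variables of $q$ are $S$-variables. Choose $k\ge1$ so that every modulus in $q$ is at most $k$, and so that the term
$$t=c+a_1z_1+\cdots+a_nz_n$$
of each atom satisfies $|c|+\sum_j|a_j|\le k$.

Let $S$ be $k$-good from $r$ on. Call $s_0,\dots,s_{r-1}$ *small* and the other elements of $S$ *large*. The *pattern* of a tuple $(z_1,\dots,z_n)\in S^n$ records which of $<,=,>$ holds between each two entries, and which entries equal which small elements. The finitely many patterns can be listed from $n$ and $r$.

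We show that the truth value of an atom can be computed from the pattern and the small elements. In its term $t$, substitute the values of the small entries, collect equal large entries, and discard summands whose coefficient is zero. This gives
$$t=e+b_1v_1+\cdots+b_pv_p,$$
where $v_1<\cdots<v_p$ are large and each $b_j\neq0$. The integers $e,b_1,\dots,b_p$ are known from the pattern and the small elements.

Every modulus $d$ divides every large element, so $d\mid t$ iff $d\mid e$. If $p=0$, then $t\ge0$ iff $e\ge0$. If $p>0$ and $v_p=s_i$, then $1$, the small elements, and $v_1,\dots,v_{p-1}$ are all at most $s_{i-1}$. Hence
$$|t-b_pv_p|\le k\,s_{i-1}<s_i\le|b_pv_p|,$$
so $t\ge0$ iff $b_p>0$.

Now replace each atom of $q$ by the disjunction of the patterns that make it true. The result is a sentence about the order $(S,<)$ with constants $s_0,\dots,s_{r-1}$. The isomorphism $s_i\mapsto i$ turns it into a sentence about $(\mathbb N,<)$ with constants $0,\dots,r-1$, which we decide by the Note. $\boxtimes$

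The case $r=0$ is the decidability result of [5, Theorem 6 and Corollaries 7 and 8].

COROLLARY 3. From an $L$-sentence $q$ one can compute $k\ge1$ and a truth value that $q$ takes on every $k$-good set. In particular, one can effectively choose one of $q$ and $\neg q$ that holds for uncountably many sets.

Proof:

Take $r=0$ in Theorem 2. For the second statement, observe that every infinite subset of $\{n!:n>k\}$ is $k$-good. $\boxtimes$

The extended language of [5] also has divisibility predicates and functions that round down or up to $S$. These are definable in $L$ uniformly for infinite $S$, so Corollary 3 covers that language as well.

## 3) REC ∉ QEX[+,<]

We code binary sequences by sets to which Theorem 2 applies for every query.

Definition: For $g:\mathbb N\to\{0,1\}$, let
$$S_g=\{(2i+1+g(i))!\ :\ i\in\mathbb N\}.$$

The increasing enumeration of $S_g$ is $s_i=(2i+1+g(i))!$. Thus distinct sequences give distinct sets, and $S_g$ is recursive if $g$ is. If $i\ge k\ge1$, then $s_i=n!$ for some $n>k$, and $s_{i-1}\le(n-1)!$. So $S_g$ is $k$-good from $k$ on, for every $k$. By Theorem 2, *the answer to a query $q$ about $S_g$ can be computed from $q$ and the first $k(q)$ bits of $g$.*

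Definition: Fix a QIM $M$ that asks queries in $[+,<]$. Given $\sigma\in\{0,1\}^*$, simulate $M$ for $|\sigma|$ steps. Answer each query $q$ from the first $k(q)$ bits of $\sigma$, stopping early if $k(q)>|\sigma|$. Let $G(\sigma)$ be the last non-null guess in this simulation, or $\perp$ if there is none.

The function $G$ is total recursive. As $\sigma$ runs through the prefixes of $g$, the simulations are initial parts of the true run of $M$ on $S_g$. They never get shorter, and they eventually cover each finite part of that run, since such a part contains only finitely many queries. So if $M$ infers $S_g$, then $G$ converges along the prefixes of $g$ to a program for $S_g$.

LEMMA 4. Suppose that $M$ infers $S_g$ for every $g$ that is eventually $0$. Then there is a recursive sequence of strings $\sigma_0,\sigma_1,\dots$, each properly extending the one before, such that $G(\sigma_{n+1})\notin\{G(\sigma_n),\perp\}$ for all $n$.

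Proof:

Let $\sigma_0$ be empty. Given $\sigma_n$, search for a proper extension $\tau$ with $G(\tau)\notin\{G(\sigma_n),\perp\}$, and let $\sigma_{n+1}$ be the first one found.

The search succeeds. Along $\sigma_n000\cdots$ and $\sigma_n100\cdots$, the function $G$ converges to programs for two different sets, and at least one of these programs differs from $G(\sigma_n)$. $\boxtimes$

THEOREM 5. $RECSET\notin\mathrm{QEX}[+,<]$. Hence $REC\notin\mathrm{QEX}[+,<]$.

Proof:

Suppose that $M$ infers every recursive set. Let $g$ be the union of the strings from Lemma 4. Then $g$ is recursive, and so is $S_g$. But $G$ does not converge along the prefixes of $g$, so $M$ does not infer $S_g$, a contradiction. $\boxtimes$

## 4) PRIMREC ∉ QEXₐ[+,<]

Finitely many of the same strings give [5, Theorem 13]. No bound on the running time of the decision procedure is needed.

THEOREM 6. For every $a\ge0$, $PRIMRECSET\notin\mathrm{QEX}_a[+,<]$. Hence $PRIMREC\notin\mathrm{QEX}_a[+,<]$.

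Proof:

Suppose that $M$ infers every primitive recursive set. If $g$ is eventually $0$, then $S_g$ differs finitely from $\{(2i+1)!:i\in\mathbb N\}$ and is therefore primitive recursive. So Lemma 4 applies.

Take $g=\sigma_{a+2}000\cdots$. On the primitive recursive set $S_g$, the machine makes the non-null guesses $G(\sigma_1),\dots,G(\sigma_{a+2})$ in that order, and consecutive ones differ. It therefore changes its mind at least $a+1$ times. $\boxtimes$

## 5) Open questions

Sections 3 and 4 use the query language only through the coding $g\mapsto S_g$, under which every query can be answered effectively from finitely many bits of $g$. We do not know whether such a coding exists for every language of computable functions and predicates in which $RECSET$ cannot be inferred.

We have also made no attempt to keep $k(q)$ small. How fast does the least $k$ that works in Corollary 3 grow with the length of $q$?
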